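# An elementary proof of the optimal rate and noise bounds for three-step momentum algorithms on strongly convex quadratic problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Samuelson, Mohammadi, and Jovanović determined all constant parameters for which a three-step momentum algorithm attains the optimal convergence rate on quadratic problems with Hessian spectrum in $[m,L]$, $0<m<L$. Their proof relies on computer algebra, and the known gain-margin proofs of the optimal rate rely on conformal mapping and analytic interpolation. We obtain both the rate and the complete list of optimal parameters by multiplying two linear inequalities and comparing the product with the Routh–Hurwitz inequality for a cubic. The argument needs only the three Hessian eigenvalues $m$, $\sqrt{mL}$, and $L$. We also recover their bounds on the amplification of additive white noise from the impulse response, with stronger lower bounds in the three-step case.**

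*Index Terms*— **Convergence rate, heavy-ball method, momentum algorithms, noise amplification, Routh–Hurwitz criterion.**

## I. Introduction

Polyak's heavy-ball method [2] stores two iterates. On quadratic problems with condition number $\kappa$, it converges at the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The price that two-step methods pay for speed in the presence of noise is quantified in [3], [4]. Samuelson, Mohammadi, and Jovanović [1] asked whether a third iterate helps. Their central result [1, Theorem 2] is that it does not improve the rate, and that the optimal parameters form an explicit one-parameter family. Their proof moves line segments through a nonconvex region in three dimensions and checks the decisive inequality with Mathematica.

The value of the optimal rate is also known for any finite memory. Ugrinovskii, Petersen, and Shames [5] and Wu, Chen, Jovanović, and Georgiou [6] derive it from the solution of the gain-margin problem [7]. This route maps a slit plane conformally onto a disk and solves a Nevanlinna–Pick problem. Its equality case can also be used to identify the optimizers. Earlier, Arjevani, Shalev-Shwartz, and Shamir [8] studied such rates through the roots of characteristic polynomials, and showed that three steps can beat the heavy-ball rate if the spectrum is concentrated near two points.

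We prove the three-step theorem by elementary algebra. A bilinear substitution turns the characteristic polynomials into cubics with nonnegative coefficients. The values of these cubics at two points give two linear inequalities. Their product violates the Routh–Hurwitz inequality unless the algorithm is the heavy-ball method with one extra fixed pole. The lower bound and the classification thus come from a single step, with no complex analysis, case distinction, or computer assistance. The proof also shows that three eigenvalues already force the result, which to our knowledge has not been observed before. Unlike the gain-margin argument, it is specific to three steps.

The bilinear substitution and the Routh–Hurwitz inequality are classical, and we prove the little that we need. The identity that we aim for is the extremal solution of the gain-margin problem, and $\sqrt{mL}$ appears as the nominal gain in [6]. Our contribution is the short algebraic argument, Lemma 2, that forces this identity.

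Section II sets up the problem. Section III states the three theorems of [1], with their original numbering and in slightly stronger form. Section IV proves them without using any result of [1].

## II. Motivation and background

Let $0<m<L$ and $\kappa:=L/m$. Consider $f(x)=\frac12x^TQx-q^Tx$, where $Q$ is symmetric and $mI\preceq Q\preceq LI$. The three-step momentum algorithm is

$$
x^{t+3}=\sum_{k=0}^2\beta_kx^{t+k}-\alpha\nabla f\Big(\sum_{k=0}^2\gamma_kx^{t+k}\Big)+w^t. \tag{1}
$$

Here $w^t$ is zero-mean white noise with identity covariance. The parameters $\theta=\{\alpha,\beta_k,\gamma_k\}$ are real constants with

$$
\beta_0+\beta_1+\beta_2=\gamma_0+\gamma_1+\gamma_2=1. \tag{2}
$$

The algorithm is called *two-step* if $\beta_0=\gamma_0=0$.

### A. Modal decomposition

In an orthonormal eigenbasis of $Q$, the error $x^t-Q^{-1}q$ splits into scalar recursions driven by white noise of unit variance. The recursion for an eigenvalue $\lambda$ has the characteristic polynomial

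$$
F_\lambda(z)=z^3-\sum_{k=0}^2\beta_kz^k+\alpha\lambda\sum_{k=0}^2\gamma_kz^k. \tag{3}
$$

This polynomial is monic in $z$ and affine in $\lambda$. By (2), $F_\lambda(1)=\alpha\lambda$.

### B. Convergence rate and noise amplification

As in [1, eq. (11)], the convergence rate is the worst-case spectral radius,

$$
\operatorname{rate}(\theta):=\max_{\lambda\in[m,L]}\ \max\{|z|:F_\lambda(z)=0\}.
$$

Suppose that $\operatorname{rate}(\theta)<1$, and let $r_1,r_2,r_3$ be the roots of $F_\lambda$. The transfer function from the noise to the modal error is $1/F_\lambda(z)=\sum_{k\ge0}h_kz^{-k-3}$. The steady-state variance of the mode is therefore

$$
\hat J(\lambda)=\sum_{k\ge0}h_k^2,\qquad h_k=\sum_{i+j+l=k}r_1^ir_2^jr_3^l, \tag{4}
$$

where $i,j,l$ are nonnegative integers. This is the quantity that [1] computes from a Lyapunov equation. The total variance is the sum of $\hat J$ over the eigenvalues of $Q$.

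## III. Main results

The first theorem applies to all stabilizing parameters.

**Theorem 1.** *Let $\operatorname{rate}(\theta)\le\rho<1$ and $\lambda\in[m,L]$. Then*

$$
\frac{16\rho^2}{(1+\rho)^5}\le1\le\hat J(\lambda)\le\frac{1+4\rho^2+\rho^4}{(1-\rho^2)^5}. \tag{5}
$$

*If the algorithm is two-step, then*

$$
\frac{4\rho}{(1+\rho)^3}\le1\le\hat J(\lambda)\le\frac{1+\rho^2}{(1-\rho^2)^3}. \tag{6}
$$

The outer bounds are those of [1]. For the remaining statements, set

$$
\rho:=1-\frac{2}{\sqrt\kappa+1},\qquad \alpha_\star:=\frac{4\rho}{L-m},\qquad H_\lambda(z):=(z-1)(z-\rho^2)+\alpha_\star\lambda z. \tag{7}
$$

Thus $H_\lambda$ is the characteristic polynomial of the optimally tuned heavy-ball method.

**Theorem 2.** *Let $\rho$ be given by (7). For parameters satisfying (2), the following statements are equivalent.*

*(a) $\operatorname{rate}(\theta)\le\rho$.*

*(b) All roots of $F_m$, $F_{\sqrt{mL}}$, and $F_L$ have modulus at most $\rho$.*

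*(c) For some $\nu\in[-\rho,\rho]$,*

$$
\begin{array}{lll}
\beta_0=-\nu\rho^2, & \beta_1=\nu(1+\rho^2)-\rho^2, & \beta_2=1+\rho^2-\nu,\\[4pt]
\gamma_0=0, & \gamma_1=\dfrac{\nu}{1+\nu}, & \gamma_2=\dfrac{1}{1+\nu},\\[8pt]
\alpha=(1+\nu)\alpha_\star. & &
\end{array} \tag{8}
$$

*In this case $F_\lambda(z)=(z+\nu)H_\lambda(z)$ and $\operatorname{rate}(\theta)=\rho$. Hence $\rho$ is the optimal rate, and it is attained exactly by the parameters (8).*

With $d_0=\nu\rho^2\in[-\rho^3,\rho^3]$, formula (8) becomes [1, eq. (19)]. Statement (b) shows that no three-step algorithm beats $\rho$ even on the single problem with $Q=\operatorname{diag}(m,\sqrt{mL},L)$. The middle eigenvalue cannot be dropped, by the example in [8].

**Theorem 3.** *For $\rho$ in (7), the parameters (8), and $\lambda\in[m,L]$,*

$$
\frac{1+\rho+\rho^2}{2(1+\rho)^5}\le\frac{1}{(1+|\nu|)^2(1-\rho^4)}\le\hat J(\lambda)\le\frac{1+4\rho^2+\rho^4}{(1-\rho^2)^5}. \tag{9}
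$$

*For the two-step member of the family, $\nu=0$,*

$$
\frac1{1-\rho^4}\le\hat J(\lambda)\le\frac{1+\rho^2}{(1-\rho^2)^3}. \tag{10}
$$

*Moreover, $\max_{\lambda\in[m,L]}\hat J(\lambda)$ is a strictly increasing function of $|\nu|$. It equals the upper bound in (10) at $\nu=0$ and the upper bound in (9) at $|\nu|=\rho$.*

**Corollary 1.** *In the setting of Theorem 3, let $T_s:=1/(1-\rho)=(\sqrt\kappa+1)/2$. Then*

$$
T_s^2/16\le\hat J(\lambda)\,T_s\le6\,T_s^6 .
$$

*For $\nu=0$, we have $T_s^2/4\le\hat J(\lambda)\,T_s\le2\,T_s^4$.*

This implies [1, Corollary 1] and raises its three-step lower bound from order $\sqrt\kappa$ to order $\kappa$.

## IV. Proofs

### A. Two facts about cubics

The first fact is the easy half of the Routh–Hurwitz criterion.

**Lemma 1.** *Suppose that the real polynomial $c_0+c_1s+c_2s^2+c_3s^3$ has no zero with $\operatorname{Re}s>0$ and is positive at some $s>0$. Then all $c_k\ge0$, and $c_0c_3\le c_1c_2$.*

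*Proof:* Factoring over the reals writes the polynomial as $(u_0+u_1s)(v_0+v_1s+v_2s^2)$ with all $u_k,v_k\ge0$. Hence all $c_k\ge0$, and

$$
c_1c_2=(u_0v_1+u_1v_0)(u_0v_2+u_1v_1)\ge u_0v_0u_1v_2=c_0c_3. \qquad\blacksquare
$$

The second fact carries the proof of Theorem 2.

**Lemma 2.** *Let $U(s)=\sum_{k=0}^3a_ks^k$ and $V(s)=\sum_{k=0}^3b_ks^k$ have nonnegative coefficients, and let $c_k:=a_k+b_k$ satisfy $c_0c_3\le c_1c_2$. If $s^2U(s)=V(s)$ at $s=\tau$ and at $s=1/\tau$ for some $\tau>1$, then $s^2U(s)=V(s)$ identically.*

*Proof:* Put $n_k:=(\tau^k-\tau^{-k})/(\tau-\tau^{-1})$. Then $n_0=0$, $n_1=1$, $n_{-k}=-n_k$, and $n_2,n_3\ge1$. The functions $U-V/s^2$ and $U/s-V/s^3$ vanish at $\tau$ and $1/\tau$. For each of them, subtract the two values and divide by $\tau-\tau^{-1}$. This replaces every $s^k$ by $n_k$ and gives

$$
\begin{aligned}
b_3&=a_1+b_1+n_2(a_2+b_0)+n_3a_3,\\
a_0&=b_2+a_2+n_2(a_3+b_1)+n_3b_0.
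\end{aligned} \tag{11}
$$

With $\varepsilon:=a_2+a_3+b_0+b_1$, we obtain $b_3\ge a_1+\varepsilon$ and $a_0\ge b_2+\varepsilon$. Multiplying these inequalities yields

$$
(a_1+\varepsilon)(b_2+\varepsilon)\le a_0b_3\le c_0c_3\le c_1c_2=(a_1+b_1)(b_2+a_2).
$$

Expand both ends and use $a_2+b_1\le\varepsilon$ to get $\varepsilon^2\le a_2b_1\le\varepsilon^2/4$. Thus $\varepsilon=0$, so $a_2=a_3=b_0=b_1=0$. Now (11) reads $b_3=a_1$ and $b_2=a_0$, which is the claim. ∎

### B. Proof of Theorem 1

Since $h_0=1$, (4) gives $\hat J(\lambda)\ge1$. The leftmost inequalities in (5) and (6) follow from $4\rho\le(1+\rho)^2$.

For the upper bounds, let $\Phi(r_1,r_2,r_3)$ denote the sum in (4). It is strictly increasing in each argument on $[0,1)^3$. By the triangle inequality,

$$
\hat J(\lambda)\le\Phi(|r_1|,|r_2|,|r_3|), \tag{12}
$$

with equality if the roots are all nonnegative or all nonpositive. Therefore

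$$
\hat J(\lambda)\le\Phi(\rho,\rho,\rho)=\sum_{k\ge0}\binom{k+2}{2}^2\rho^{2k}=\frac{1+4\rho^2+\rho^4}{(1-\rho^2)^5}.
$$

The last step is the binomial series, combined with $\binom{k+2}{2}^2=\binom{k+4}{4}+4\binom{k+3}{4}+\binom{k+2}{4}$. For a two-step algorithm one root is zero, so

$$
\hat J(\lambda)\le\Phi(\rho,\rho,0)=\sum_{k\ge0}(k+1)^2\rho^{2k}=\frac{1+\rho^2}{(1-\rho^2)^3}. \qquad\blacksquare
$$

### C. Proof of Theorem 2

From (7), $\alpha_\star m=(1-\rho)^2$ and $\alpha_\star L=(1+\rho)^2$. Hence $H_m=(z-\rho)^2$ and $H_L=(z+\rho)^2$. Comparing coefficients in (3) shows that, for $|\nu|\le\rho$, formula (8) is equivalent to

$$
F_\lambda(z)=(z+\nu)H_\lambda(z)\quad\text{for all }\lambda. \tag{13}
$$

*(c) implies (a).* For $\lambda\in[m,L]$ we have $H_\lambda=z^2-bz+\rho^2$ with $|b|\le2\rho$. Both roots of $H_\lambda$ have modulus $\rho$, so (13) gives $\operatorname{rate}(\theta)=\rho$.

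*(a) implies (b).* This is immediate.

*(b) implies (c).* Let $\tau:=\kappa^{1/4}$, so that $\rho=(\tau^2-1)/(\tau^2+1)$. Define a real polynomial of degree at most three by

$$
G_\lambda(s):=(\tau s-1)^3F_\lambda(z),\qquad z=\rho\,\frac{\tau s+1}{\tau s-1}.
$$

The points $s=1/\tau$ and $s=\tau$ correspond to $z=\infty$ and $z=1$. Since $F_\lambda$ is monic and $F_\lambda(1)=\alpha\lambda$,

$$
G_\lambda(1/\tau)=(2\rho)^3>0,\qquad G_\lambda(\tau)=(\tau^2-1)^3\alpha\lambda. \tag{14}
$$

Set $U:=\tau^2G_m$ and $V:=G_L$. Because $G_\lambda$ is affine in $\lambda$ and $L=\tau^4m$, we have $U+V=(1+\tau^2)G_{\sqrt{mL}}$.

If $\operatorname{Re}s>0$ and $s\ne1/\tau$, then $|z|>\rho$. By (b) and (14), Lemma 1 therefore applies to $U$, $V$, and $U+V$. Also by (14), $s^2U=V$ at $s=1/\tau$ and at $s=\tau$. Lemma 2 now gives $(\tau s)^2G_m=G_L$ identically. Since $\tau s=(z+\rho)/(z-\rho)$, this means

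$$
(z+\rho)^2F_m(z)=(z-\rho)^2F_L(z).
$$

The two squares are coprime, so $F_m=(z+\nu)H_m$ and $F_L=(z+\nu)H_L$ for some real $\nu$. By (b), $|\nu|\le\rho$. Both sides of (13) are affine in $\lambda$ and agree at $m$ and $L$, so (13) holds. ∎

### D. Proof of Theorem 3

By (13), the roots of $F_\lambda$ have moduli $\rho,\rho,|\nu|$. They are all nonnegative at $\lambda=m$ if $\nu\le0$, and all nonpositive at $\lambda=L$ if $\nu\ge0$. Thus (12) gives

$$
\max_{\lambda\in[m,L]}\hat J(\lambda)=\Phi(\rho,\rho,|\nu|).
$$

This proves the upper bounds, their attainment, and the monotonicity in $|\nu|$.

For the lower bounds we use the standard Yule–Walker computation. Write $H_\lambda=z^2-bz+\rho^2$ and put $g_k:=h_k+\nu h_{k-1}$, with $h_k=0$ for $k<0$. By (13), $g$ is the impulse response of the heavy-ball recursion:

$$
g_k-bg_{k-1}=\delta_k-\rho^2g_{k-2}, \tag{15}
$$

where $\delta_k$ is the unit impulse at $k=0$. Let $S:=\sum g_k^2$ and $R:=\sum g_kg_{k-1}$. Multiplying (15) by $g_{k-1}$ and summing gives $(1+\rho^2)R=bS$. Squaring (15) and summing gives $(1+b^2)S-2bR=1+\rho^4S$. Hence

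$$
(1-\rho^4)S=1+\frac{1-\rho^2}{1+\rho^2}\,b^2S\ge1.
$$

The triangle inequality in $\ell^2$ gives $S\le(1+|\nu|)^2\hat J(\lambda)$. This proves the middle inequality in (9) and the lower bound in (10). The first inequality in (9) follows from $|\nu|\le\rho$ and $1+\rho+\rho^2\le(1+\rho)^3$. ∎

Corollary 1 follows from (9) and (10), because $|\nu|<1$, $1-\rho^4\le4/T_s$, and $1-\rho^2\ge1/T_s$.

## V. Concluding remarks

For three-step momentum algorithms on strongly convex quadratics, the optimal rate and all optimal parameters follow from the Routh–Hurwitz inequality at the eigenvalue $\sqrt{mL}$ and from coefficient signs at $m$ and $L$. Every optimal algorithm is the heavy-ball method with one additional fixed pole. Moving that pole away from the origin strictly increases the worst-case modal variance. It would be interesting to know how many test eigenvalues are needed for longer memory.
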